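# Exact Bayesian Averaging over Networks of Bounded Tree-width

Claude

*Autonomous unpublished manuscript*

## Abstract

A highest-scoring Bayesian network of tree-width at most $w$ on $n$ nodes can be found in time $3^n n^{w+O(1)}$. Bayesian learning requires more, namely a weighted sum over all such networks in which each is counted once. We show that for every fixed $w$ and arbitrary local weights, this sum can be computed with $2^n n^{O(w)}$ operations and polynomial space. The same bound holds for the posterior probability of any fixed monadic second-order feature, for exact sampling and, with weights of BDeu type, for averaging over Markov equivalence classes. If the arcs are confined to a super-structure with $O(n)$ edges, of any tree-width, we compute the sum over networks with subexponentially many operations, $2^{O(n(\log\log n)^2/\sqrt{\log n})}$. This last result uses an algorithm for sparse sums of products from a recent preprint.

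## 1 INTRODUCTION

### 1.1 Bayesian model averaging

Data rarely single out one network structure. The Bayesian approach therefore weighs all structures by their posterior probabilities (Friedman and Koller, 2003). We are given the node set $N=\{1,\dots,n\}$ and a non-negative rational *local weight* $g_v(S)$ for each node $v$ and parent set $S$. A directed acyclic graph (DAG) $A$ with parent sets $A_v$ has the unnormalised posterior

$$g(A)=\prod_{v\in N} g_v(A_v).$$

The marginal likelihood of a class of DAGs and the posterior probability of a structural feature are both obtained from sums of $g(A)$.

The sum over all DAGs takes $3^n n^{O(1)}$ operations (Tian and He, 2009), which Koivisto and Röyskö (2020) reduced to $O(2.985^n)$. The $2^n n^{O(1)}$ algorithm of Koivisto and Sood (2004) computes a different sum, in which a DAG appears once for each of its topological orders.

### 1.2 Averaging with bounded tree-width

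The *moralised graph* of $A$ turns each set $A_v\cup\{v\}$ into a clique, and the *tree-width* of $A$ is that of its moralised graph. Networks of small tree-width admit fast inference. Korhonen and Parviainen (2013) showed how to find the best DAG of tree-width at most $w$ in time $3^n n^{w+O(1)}$. We study the corresponding sum

$$Z_w(\varphi)=\sum\,\{\,g(A) : A \text{ is a DAG of tree-width at most } w \text{ that satisfies } \varphi\,\}.$$

Here $\varphi$ is a *feature*: a sentence of monadic second-order (MSO) logic that quantifies over nodes and sets of nodes and may refer to a fixed number of node sets given in the input. Examples are arcs, ancestor relations, membership in a Markov blanket and d-separation statements. The posterior probability of $\varphi$ is $Z_w(\varphi)/Z_w(\mathrm{true})$.

For $w=1$, the normalising constant is given by the matrix-tree theorem (Meilă and Jaakkola, 2006). Beyond trees, one cannot just replace maxima by sums in the algorithm of Korhonen and Parviainen. It visits a DAG through many tree-decompositions, whose number depends on the DAG. The same multiplicity arises when one samples $k$-trees (Nie et al., 2014) or sums over junction trees (Kangas et al., 2015). Exact averaging is known for the narrower class of networks with bounded vertex cover number (Harviainen and Koivisto, 2023). For general fixed $w$, we know of no earlier way to compute $Z_w(\mathrm{true})$ in time $2^{O(n)}$.

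The closest work is that of Zou et al. (2026), who count and sample labelled graphs of bounded tree-width with MSO properties in polynomial time. Their counting problem is the unweighted analogue of ours, and it also requires removing the multiplicity of decompositions. Weights that depend on the identities of the nodes make the problem #P-hard; see Section 2.4.

### 1.3 Averaging in exponential time

An *operation* is an arithmetic operation or an elementary machine step. Bit complexity is larger only by a factor polynomial in the input length.

**Theorem 1.** *For any fixed $w$ and fixed feature $\varphi$, and arbitrary local weights, $Z_w(\varphi)$ can be computed with $O(2^n n^{4w+9})$ operations and polynomial space.*

The proof is in Section 4. Korhonen and Parviainen suspected that the tree-width bound makes optimisation harder. For averaging, the bound gives a smaller base than the unrestricted algorithms above.

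We give each network exactly one derivation in a grammar of polynomial size. The derivation follows the recursion of Robertson and Seymour (1995), made canonical by extremal separators, an idea used by Lokshtanov et al. (2017). We then sum over derivations by inclusion–exclusion, as Karp (1982) does for paths and Nederlof (2013) for trees.

### 1.4 Averaging with super-structures

A *super-structure* is an undirected graph $G$ on $N$ such that $g_v(S)=0$ unless $S$ consists of neighbours of $v$ (Perrier et al., 2008). Optimisation takes polynomial time when $G$ has bounded tree-width (Ordyniak and Szeider, 2013). Korhonen and Parviainen obtain linear time if, in addition, $G$ must contain the moralised graph. A sparse graph, however, can have tree-width linear in $n$. Our second result assumes only sparsity.

**Theorem 2.** *Fix $w$ and a feature $\varphi$. Given a super-structure with at most $dn$ edges, where $d\ge1$, we can compute $Z_w(\varphi)$ deterministically with*

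$$2^{O\left(n\,\log(d\log n)\,\log\log n/\sqrt{\log n}\right)}$$

*operations. This is $2^{o(n)}$ whenever $\log d=o(\sqrt{\log n}/\log\log n)$.*

The proof is in Section 5. It relies on a theorem from a preprint of Gaspers (2026), stated in Section 2.3, which generalises the recent subexponential algorithms for satisfiability (Anthropic, 2026; OpenAI, 2026). Theorem 1 does not depend on this work.

To apply that theorem, we must express the global conditions of acyclicity and bounded tree-width by local constraints on $o(n\sqrt{\log n})$ bits, and still count every DAG once. We cut derivations into small pieces and enumerate their interfaces, as Krauthgamer and Trabelsi (2019) do for tree patterns. We then check that the pieces partition $N$ by a recursive scheme that costs $O(\log(d\log n)\log\log n)$ bits per node. Hajiaghayi and Mittal (2026) obtain a similar logarithmic dependence on the degree when counting trees by parent pointers.

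### 1.5 Sampling and equivalence classes

We say that the weights are *of BDeu type* if $g_v(S)=\gamma(S\cup\{v\})/\gamma(S)$ for a given positive rational set function $\gamma$. The BDeu likelihood with a rational equivalent sample size has this form (Heckerman et al., 1995). Markov equivalent DAGs then have the same weight, and they always have the same moralised graph.

**Theorem 3.** *Fix $w$ and a feature $\varphi$.*

*(a) If $Z_w(\varphi)>0$, a DAG can be drawn exactly from the posterior, conditioned on $\varphi$ and on tree-width at most $w$, with an expected $2^n n^{O(w)}$ operations. Given a super-structure, the bound of Theorem 2 applies.*

*(b) For weights of BDeu type, the total weight of the Markov equivalence classes of tree-width at most $w$ that contain a DAG satisfying $\varphi$ can be computed with $2^n n^{O(w)}$ operations. For the classes whose skeletons lie in a given graph of maximum degree $d$, the bound of Theorem 2 applies.*

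Our results have three limitations. We do not get below base 2 for arbitrary weights. The exponent of $n$ in Theorem 1 is about $4w$ rather than $w$. Finally, the constants that depend on $w$ and $\varphi$ are far too large for implementation.

## 2 PRELIMINARIES

Logarithms are binary. Hidden constants may depend on $w$ and on the fixed sentence, and we assume that $n$ is large in terms of these.

### 2.1 Tree-width

A *separation* of a graph on $V$ is a pair $(L,R)$ with $L\cup R=V$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$. It *separates* $(X_1,X_2)$ if $X_1\subseteq L$ and $X_2\subseteq R$.

**Lemma 4** (Robertson and Seymour, 1995; Cygan et al., 2015, Section 7.6)**.** *In a graph of tree-width at most $w$, every set of $3w+4$ nodes has a partition $(X_1,X_2)$ with $|X_1|,|X_2|\le 2w+2$ that is separated by a separation of order at most $w+1$.*

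**Lemma 5.** *Among the separations of minimum order that separate $(X_1,X_2)$, there is a unique* leftmost *one, whose $L$ is contained in that of every other and whose $R$ contains that of every other.*

*Proof.* Let $(L,R)$ and $(L',R')$ have minimum order. Then $(L\cap L',R\cup R')$ and $(L\cup L',R\cap R')$ also separate $(X_1,X_2)$. As the order of $(L,R)$ is $|L|+|R|-|V|$, the two new orders have the same sum as the old ones, so both are minimum. Apply the first operation to all minimum separations. □

Tree-width at most $w$ is characterised by a computable finite list of forbidden minors (Lagergren, 1998), so it is expressible in MSO logic.

### 2.2 Networks as structures

An *item* is a pair $e=(T,U)$ with $U\subseteq T\subseteq N$ and $1\le|T|\le w+1$. We say that $e$ meets or lies in a set when $T$ does. A *structure* is a set $\Phi$ of items. Its graph $M(\Phi)$ on $N$ turns each $T$ into a clique.

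For logical purposes, the universe consists of the nodes and the items of $\Phi$. There are relations for $v\in T$, for $v\in U$ and for the node sets given in the input. Given item weights $\psi(e)$ and a fixed MSO sentence $\theta$, call $\Phi$ *valid* if it satisfies $\theta$ and $M(\Phi)$ has tree-width at most $w$. We will compute

$$W=\sum_{\Phi\text{ valid}}\ \prod_{e\in\Phi}\psi(e). \tag{1}$$

To obtain $Z_w(\varphi)$, represent the choice $A_v=S$ by the item $(S\cup\{v\},\{v\})$, of weight $g_v(S)$. Give all other items weight zero. Let $\theta$ say that all items have this form, that each node chooses exactly one parent set, and that the resulting digraph is acyclic and satisfies $\varphi$. Then $M(\Phi)$ is the moralised graph, and $W=Z_w(\varphi)$.

Our algorithms work in any commutative ring. Suppose that there are $m$ possible items, with non-negative rational weights of common denominator $D$. Then $D^mW$ is an integer of polynomial length, which we can compute modulo $1+2^jD$ for a large enough, polynomially bounded $j$. This justifies the claim about bit complexity.

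### 2.3 Sums of products

Consider variables with finite domains, and *constraints*, each a function of some of the variables with values in a commutative ring. The *width* of a constraint is the sum of the logarithms of the domain sizes of its variables.

**Theorem 6** (Gaspers, 2026, Theorem 27)**.** *Suppose that the constraints are given as tables, and that their widths are at most $\beta$ and sum to $\Lambda$. The sum, over all assignments, of the product of the constraints can be computed deterministically with $2^{O(\Lambda/\sqrt{\log(2+\Lambda/\beta)})}$ operations, in addition to reading the input.*

### 2.4 Hardness

**Theorem 7.** *For any fixed $w\ge2$, the permanent of a non-negative $m\times m$ matrix equals $Z_w(\mathrm{true})$ for an instance on $3m+w$ nodes that can be constructed in polynomial time.*

*Proof.* Take a set $R$ of $w$ nodes, and nodes $a_i,b_i,c_i$ for $1\le i\le m$. Weights in $\{0,1\}$ force a fixed complete DAG on $R$, the parent set $R$ for each $a_i$, and the empty parent set for each $b_i$. Node $c_i$ can only choose a parent set $\{a_i,b_j\}$, whose weight is the entry $(i,j)$.

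If the chosen $b_j$ are distinct, the bags $R\cup\{a_i\}$ and $\{a_i,b_j,c_i\}$ form a tree-decomposition of width $w$. Otherwise the moralised graph has a path $a_ib_ja_{i'}$ with $i\ne i'$. Together with $R$ it gives a $K_{w+2}$ minor, so the tree-width exceeds $w$. □

Averaging is therefore #P-hard (Valiant, 1979). Moreover, a subexponential algorithm without the sparsity assumption of Theorem 2 would give one for the permanent.

## 3 DECOMPOSING NETWORKS UNIQUELY

Put $b=4w+5$. A *fragment* is a triple $(C,S,\Phi)$, where $C$ and $S$ are disjoint sets of nodes, and every item of $\Phi$ lies in $C\cup S$ and meets $C$. We call $C$ the *interior* and $S$ the *boundary*. The graph of the fragment is $M(\Phi)$ restricted to $C\cup S$. A fragment is *tight* if $C$ is non-empty and connected, every node of $S$ has a neighbour in $C$, and $|S|\le3w+3$.

The *canonical bag* $B$ of a tight fragment is defined as follows. Let $X=S\cup\{\min C\}$.

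1. If $|X|\le3w+3$, let $B=X$.
2. Otherwise take the lexicographically first partition $(X_1,X_2)$ of $X$ with the properties in Lemma 4. Let $(L,R)$ be its leftmost minimum separation, and let $B=X\cup(L\cap R)$. If there is no such partition, $B$ is undefined.

**Lemma 8.** *A tight fragment whose graph has tree-width at most $w$ has a canonical bag $B$, and $|B|\le b$. Every connected component of $C\setminus B$ has at most $3w+3$ neighbours, all in $B$.*

*Proof.* The first case is immediate. In the second case $|X|=3w+4$, so $B$ exists by Lemmas 4 and 5 and has at most $b$ nodes. A component of $C\setminus B$ lies in $L\setminus R$ or in $R\setminus L$. Its neighbours thus lie in $X_i\cup(L\cap R)$ for one $i$, and this set has at most $3w+3$ nodes. □

We build fragments by two operations.

**Join.** Let $S\subseteq B$ and $C_1\cap(C_2\cup B)=\emptyset$. Joining $(C_1,S,\Phi_1)$ to $(C_2,B,\Phi_2)$ gives $(C_1\cup C_2,B,\Phi_1\cup\Phi_2)$.

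**Close.** Let $S\subsetneq B$, and let $\Psi$ be a set of items that lie in $B$ and meet $B\setminus S$. Closing $(C,B,\Phi)$ with $(S,\Psi)$ gives $(C\cup(B\setminus S),S,\Phi\cup\Psi)$. The closing is *canonical* if the result is tight and its canonical bag is $B$.

We read a fragment as a logical structure with the nodes $C\cup S$, in which the boundary nodes, in increasing order, are constants. The order of $N$ is not otherwise part of the structure. The *type* of a fragment is the set of MSO sentences of quantifier rank at most $q$ that it satisfies. For fixed $q$ and boundaries of size at most $b$, there are finitely many types. By the composition theorem for MSO logic (Courcelle, 1990; Makowsky, 2004), the type resulting from either operation is a computable function of the argument types and the positions of $S$ and $\Psi$ within $B$.

Suppose that $\min(B\setminus S)<\min C$, where $\min\emptyset=\infty$. Then canonicity of the closing is expressed by an MSO sentence about $(C,B,\Phi)$ that depends only on those positions. Indeed, $X$ consists of constants and has boundedly many partitions. Connectivity, separations of order at most $w+1$ and the leftmost condition are all expressible with set quantifiers. We fix $q$ large enough for these finitely many sentences and for the sentence expressing validity.

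Our grammar has symbols $[S,p,\tau]$ and $\langle B,p,\tau\rangle$, where $|S|\le3w+3$ and $|B|\le b$. A symbol records a boundary, a least interior node $p\in N\cup\{\infty\}$ and a type. There are three kinds of rule.

1. *Empty:* $\langle B,\infty,\tau\rangle$ has no children, where $\tau$ is the type of $(\emptyset,B,\emptyset)$.
2. *Join:* $\langle B,p,\tau\rangle\to[S,p,\tau_1]\ \langle B,p',\tau_2\rangle$, where $S\subseteq B$, $p<p'$, and $\tau$ results from joining $\tau_1$ to $\tau_2$.
3. *Close with $\Psi$:* $[S,p,\tau]\to\langle B,p',\tau'\rangle$, where $p=\min(B\setminus S)<p'$, the type $\tau'$ says that closing with $(S,\Psi)$ is canonical, and $\tau$ is the resulting type.

A close rule has the *bag* $B$, *introduces* the nodes of $B\setminus S$, and has weight $\prod_{e\in\Psi}\psi(e)$. Other rules have weight 1. There are $O(n^{b+2})$ rules in all.

The *start symbols* are the symbols $\langle\emptyset,1,\tau\rangle$ whose type implies validity. A *derivation* is a finite tree of rule applications, and its weight is the product of their weights. It is *proper* if it begins with a start symbol and introduces each node exactly once.

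**Lemma 9.** *There is a weight-preserving bijection between proper derivations and valid structures.*

*Proof.* Consider a proper derivation. By induction from the root, the boundary at each vertex consists of nodes introduced at its proper ancestors. No node is introduced twice, so the disjointness required for joining and closing always holds.

By induction from the leaves, each vertex therefore yields a fragment whose interior is the set of nodes introduced in its subtree. The boundary, least interior node and type of this fragment are those in the symbol, and all closings are canonical. In particular, the root yields $(N,\emptyset,\Phi)$ with $\Phi$ valid. Both operations unite disjoint sets of items, so the weights agree.

Next, the fragment and the kind of symbol at a vertex determine the rule and the fragments of the children.

- At a symbol $[S,p,\tau]$, the bag is the canonical bag, and $\Psi$ consists of the items of the fragment that lie in it.
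- At a symbol $\langle B,p,\tau\rangle$ with empty interior, the rule is empty.
- At such a symbol with non-empty interior, the first child is tight and contains $p$, and no item connects its interior to the rest of the interior. So it consists of the component of $p$, its neighbours and the items meeting it. The second child is the remainder.

Hence the map to structures is injective. Conversely, apply these prescriptions to $(N,\emptyset,\Phi)$ for a valid $\Phi$. The graphs of all fragments are subgraphs of $M(\Phi)$. By Lemma 8, canonical bags always exist and the components split off are tight. The result is a proper derivation of $\Phi$. □

The proof also shows that the fragment at any vertex contains every item of $\Phi$ that meets its interior.

## 4 EXACT AVERAGING WITH BOUNDED TREE-WIDTH

Theorem 1 is a special case of the following.

**Theorem 10.** *For fixed $w$ and $\theta$, the sum (1) can be computed with $O(2^n n^{4w+9})$ operations and polynomial space.*

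*Proof.* For $X\subseteq N$ and a symbol $\sigma$, let $D_X(\sigma,\ell)$ be the total weight of the derivations from $\sigma$ that introduce $\ell$ nodes, counted with multiplicity, all belonging to $X$. A derivation from a start symbol with $\ell=n$ is proper exactly when it misses no node. By Lemma 9 and inclusion–exclusion,

$$W=\sum_{X\subseteq N}(-1)^{n-|X|}\sum_{\sigma\text{ start}}D_X(\sigma,n).$$

The value $D_X(\sigma,\ell)$ is a sum over the rules for $\sigma$.

- An empty rule contributes 1 if $\ell=0$.
- A join $\sigma\to\sigma_1\sigma_2$ contributes $\sum_{j=1}^{\ell}D_X(\sigma_1,j)D_X(\sigma_2,\ell-j)$.
- A close rule $\sigma\to\sigma'$ that introduces $Y$ contributes its weight times $D_X(\sigma',\ell-|Y|)$, provided that $Y\subseteq X$ and $|Y|\le\ell$.

We evaluate by increasing $\ell$, treating the symbols $[S,p,\tau]$ first for each $\ell$. This is well-founded because $Y\neq\emptyset$. Each $X$ costs $O(n^{b+4})$ operations, and the table is reused. □

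## 5 AVERAGING WITH SUPER-STRUCTURES

Put $s=\lceil\log n\rceil^2$ and $k=b(2s+1)$. Let $H$ be the graph on $N$ in which two nodes are adjacent if they share an item of non-zero weight.

**Theorem 11.** *Fix $w$ and $\theta$. Suppose that at most $2n/s$ nodes are designated* heavy*, and that the remaining,* light *nodes have degree at most $\Delta$ in $H$, where $2\le\Delta\le n$. Then (1) can be computed with $2^{O(n\log\Delta\log\log n/\sqrt{\log n})}$ operations.*

Write $V$ for the set of light nodes. A *cluster* is a non-empty subset of $V$ that is connected in $H$ and has at most $k$ nodes. A given node lies in at most $\Delta^{2\ell}$ clusters of size $\ell$, since a cluster is determined by a walk around a spanning tree.

### 5.1 Cutting derivations

We mark vertices of a derivation from the leaves upwards. The *segment* of a vertex $x$ consists of $x$ and its unmarked descendants that are reached through unmarked vertices only. Its *holes* are the marked children of its vertices. We mark $x$ if it is the root, if it introduces a heavy node, or if its segment has more than $s$ vertices or two holes.

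The segments of the marked vertices partition the derivation. Each has at most $2s+1$ vertices and two holes, and so introduces at most $k$ nodes. Contract each of these segments and label it with its top rule. We call the resulting ordered tree the *outline*.

A proper derivation has at most $n$ close rules, $n$ joins and $n+1$ empty rules. Thus $O(n/s)$ vertices are marked for reasons other than having two holes. The vertices with two holes are fewer than the leaves of the outline. Hence the outline has $t=O(n/s)$ vertices, and there are $n^{O(n/s)}=2^{O(n/\log n)}$ possible outlines. We enumerate those that begin with a start symbol and whose labels introduce each heavy node exactly once.

Fix an outline with vertices $1,\dots,t$. A partial derivation *fits* $i$ if

1. its top rule is the label of $i$,
2. its holes carry, in order, the left-hand symbols of the labels of the children of $i$, and
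3. the marking procedure marks its top and none of its other vertices, when the holes are regarded as marked and the top is regarded as the root exactly if $i$ is the root.

For $Y\subseteq V$, let $F_i(Y)$ be the total weight of the partial derivations that fit $i$ and introduce each node of $Y$ once and no other light node. These functions vanish for $|Y|>k$, and we can tabulate them with $n^{O(s)}$ operations.

Marks within a segment depend only on that segment. The proper derivations with our outline therefore have total weight

$$\sum_{Y_1\sqcup\dots\sqcup Y_t=V}\ \prod_{i=1}^tF_i(Y_i), \tag{2}$$

where parts may be empty.

### 5.2 Locating the segments

We next show that few pairs of a segment and a cluster matter in (2). Say that $i$ *names* the nodes in the boundaries that occur in its label or in its holes. It names at most $3b$ nodes.

For a heavy node $h$, let $i_h$ be the outline vertex that introduces it, and let $B_h$ be the bag of that rule. For an extra symbol $\bot$, let $i_\bot$ be the root and $B_\bot=\emptyset$. Given $p\in N$, consider the outline vertices labelled by joins with left-hand symbol $\langle B_h,p',\cdot\rangle$ and $p'\le p$. Let $\iota(h,p)$ be one with the largest $p'$, or $i_h$ if there is none.

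For a cluster $C$, call the pair $(i,C)$ *allowed* if

- (a) $C$ contains, or is adjacent in $H$ to, a light node named by $i$; or
- (b) $i=\iota(h,p)$ for some $p\in C$, where $h$ is $\bot$ or a heavy neighbour of $C$ in $H$.

**Lemma 12.** *At most $n\Delta^{6\ell}$ allowed pairs have $|C|=\ell$. The sum (2) is unchanged if we require that $(i,C)$ is allowed for every $i$ and every component $C$ of $H[Y_i]$.*

*Proof.* Condition (a) gives at most $3bt(\Delta+1)\Delta^{2\ell}\le n\Delta^{4\ell}$ pairs. Condition (b) gives at most $n\Delta^{2\ell}\ell(\ell\Delta+1)\le n\Delta^{5\ell}$ pairs.

For the second claim, take a proper derivation of non-zero weight with this outline, and let $\Phi$ be its structure. Then $M=M(\Phi)$ is a subgraph of $H$. Both conditions pass from a cluster to any cluster containing it. It thus suffices to show that $(i,C)$ is allowed for each component $C$ of $M[Y_i]$. Assume that (a) fails.

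Let $u\notin C$ be a neighbour in $M$ of a node $y\in C$. If $u$ were in the interior of a hole of segment $i$, then $y$ would be in the boundary of that hole, giving (a). So $u$ is in the boundary at the top of the segment, or is introduced in the segment. In the first case $u$ is heavy because (a) fails. In the second it is heavy because $C$ is a component of $M[Y_i]$. Hence all neighbours of $C$ in $M$ are heavy, and they are introduced at or above the top of the segment.

Choose a close rule $x$ that introduces a node of $C$ and has no proper ancestor that does so. It is not the top of the segment, since the top introduces only named nodes. The boundary at $x$ misses $C$, so the interior at $x$ contains the connected set $C$. That interior is connected and contains no neighbour of $C$, so it equals $C$. The parent $z$ of $x$ is therefore a join in segment $i$, with a symbol $\langle B,p,\cdot\rangle$ where $p=\min C$.

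If $B=\emptyset$, put $h=\bot$. Otherwise $B$ is the bag of the nearest close rule $x'$ above $z$. The interior at $x'$ is connected and properly contains $C$, so it contains a neighbour $h$ of $C$. This node is heavy. It lies in $B$, so it is introduced at $x'$. In both cases $B=B_h$.

Distinct close rules in a proper derivation have distinct bags, since otherwise each would have to be an ancestor of the other. The joins with boundary $B_h$ thus form one path, which starts at the root or just below $x'$, and their least interior nodes increase along it. The segment containing $z$ is that of the last marked join on this path at or above $z$, or that of $x'$ if there is none. This says that $i=\iota(h,p)$, so (b) holds. □

### 5.3 Checking the partition

**Lemma 13.** *For a fixed outline, (2) can be computed with $2^{O(n\log\Delta\log\log n/\sqrt{\log n})}$ operations.*

*Proof.* For each cluster $C$, fix a spanning tree and a centroid $c(C)$ of that tree. Deleting the centroid leaves subtrees, whose node sets we call the *parts* of $C$. Each part is a cluster of size at most $|C|/2$ and is adjacent to $c(C)$.

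Regard the $t$ outline vertices as distinct from the nodes in $V$. A *message* is either an allowed pair $(i,C)$, or a pair $(v,C)$ of a light node and a cluster adjacent to it. Its *sender* is the first entry, its *recipient* is $c(C)$, and its *size* is $|C|$. There are at most $n\Delta^{7\ell}$ messages of size $\ell$. A set of messages is *consistent* if

1. each $v\in V$ receives exactly one message, and sends exactly the parts of the cluster that it receives; and
2. the clusters sent by each outline vertex $i$ are the components of $H[Y_i]$, where $Y_i$ is their union, and $|Y_i|\le k$.

Its weight is $\prod_iF_i(Y_i)$.

*Consistent sets encode partitions.* Take a partition of $V$ into sets $Y_i$ of size at most $k$ whose components are allowed. Splitting these components recursively gives a consistent set.

Conversely, take a consistent set. Call the messages sent by $v$ the children of the message that $v$ receives. Sizes increase towards ancestors, so each message descends from a unique message sent by an outline vertex. By induction on size, the recipients of a message with cluster $C$ and of its descendants are exactly the nodes of $C$. Since each node receives one message, the sets $Y_i$ partition $V$. They also determine all messages. By Lemma 12, the sum (2) is the total weight of the consistent sets.

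Sizes at least halve in each generation, so a node lies in at most $1+\log k$ clusters of a consistent set. The total size of its messages is thus at most $n(1+\log k)$.

*The sum of products.* Divide the nodes of $V$ and the outline vertices into $K=\lceil n^{1/4}\rceil$ groups of size $O(n^{3/4})$. The *profile* of a consistent set records the number $m_{\alpha\alpha'\ell}$ of its messages of size $\ell$ from group $\alpha$ to group $\alpha'$. There are at most $(n+1)^{K^2k}=2^{O(n^{0.6})}$ profiles, and we treat each separately. We need only those in which

$$\sum_{\alpha,\alpha',\ell}\ell\,m_{\alpha\alpha'\ell}\le n(1+\log k) \tag{3}$$

and each group sends and receives at most $k+1$ messages per member.

Fix such a profile. For each ordered pair $(\alpha,\alpha')$, create a variable whose values are the sets of messages from $\alpha$ to $\alpha'$ that agree with the profile. Give each group one constraint, on its incoming and outgoing variables. The constraint is zero if a member of the group violates condition 1 or 2. Otherwise it is the product of $F_i(Y_i)$ over the outline vertices in the group. The resulting sum of products is the total weight of the consistent sets with this profile.

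*The widths.* A message can be described with $O(k\log n)$ bits. Each constraint therefore has width $O(n^{3/4}k^2\log n)\le n^{4/5}$, and all tables can be written with $2^{O(n^{4/5})}$ operations.

The total width needs a finer estimate. Let $P_{\alpha\alpha'\ell}$ be the number of possible messages of size $\ell$ from $\alpha$ to $\alpha'$. Skip the profile if some domain is empty. Each variable occurs in at most two constraints, so

$$\Lambda\le2\sum_{\alpha,\alpha',\ell}\log\binom{P_{\alpha\alpha'\ell}}{m_{\alpha\alpha'\ell}}.$$

For every $x>0$ we have $\binom Pm\le x^{-m}e^{xP}$. Taking $x=\Delta^{-8\ell}$ and using (3) gives

$$\Lambda\le16\,n(1+\log k)\log\Delta+2\log e\sum_{\ell\ge1}n\Delta^{-\ell}=O(n\log\Delta\log\log n).$$

The bound of Theorem 6 increases with $\Lambda$. Applying it with $\beta=n^{4/5}$ and summing over profiles proves the lemma. □

Summing (2) over the $2^{O(n/\log n)}$ outlines proves Theorem 11.

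*Proof of Theorem 2.* Call a node heavy if its degree in $G$ exceeds $ds$. There are at most $2n/s$ such nodes. We sum over the $n^{O(n/s)}$ choices of their parent sets, each time setting their other local weights to zero.

Consider a light node $v$. Its own items involve at most $ds$ other nodes. It can also be a parent of at most $ds$ nodes. Each light one among these contributes at most $ds$ neighbours of $v$ in $H$, and each heavy one at most $w$. So Theorem 11 applies with $\log\Delta=O(\log(d\log n))$. □

## 6 SAMPLING AND EQUIVALENCE CLASSES

*Proof of Theorem 3.* (a) Choose the parent sets of $1,\dots,n$ in turn. A parent set is imposed by setting the other weights of its node to zero. Thus the conditional probabilities at each step are ratios of sums of the form $Z_w(\varphi)$. In total, $O(n^{w+1})$ evaluations suffice.

(b) For a DAG $A$, let

$$\mathcal C(A)=\{\,T\subseteq N : T\setminus\{v\}\subseteq A_v\text{ for some }v\in T\,\}.$$

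Two DAGs are Markov equivalent if and only if they have the same family $\mathcal C(A)$ (Studený et al., 2010). Represent a class by the structure $\Phi=\{(T,\emptyset):T\in\mathcal C(A)\}$. Its graph is the moralised graph of $A$. Give the item $(T,\emptyset)$ the weight

$$\psi(T)=\prod_{U\subseteq T}\gamma(U)^{(-1)^{|T\setminus U|}},$$

and give all other items weight zero. By Möbius inversion, $g_v(S)$ is the product of $\psi(T)$ over the sets with $v\in T\subseteq S\cup\{v\}$. By acyclicity, each $T\in\mathcal C(A)$ has exactly one witness $v$. Hence $\Phi$ has weight $g(A)$.

Let $\theta$ say that the two-node items have an acyclic orientation $A$ that satisfies $\varphi$, and that the items are exactly the pairs $(T,\emptyset)$ with $T\in\mathcal C(A)$. This is expressible in MSO logic on structures of tree-width at most $w$. Their graphs are $(w+1)$-colourable, so an orientation is specified by a proper colouring and the set of two-node items directed towards the larger colour. With this $\theta$, the sum (1) has one term per class, and Theorem 10 applies.

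To confine the skeletons to $G$, also give weight zero to each $T$ that has no member adjacent in $G$ to all its other members. This removes exactly the classes with a skeleton edge outside $G$. If $G$ has maximum degree $d$, then $H$ has maximum degree at most $d^2$, and Theorem 11 applies with no heavy nodes. □
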